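\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,mathtools}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}

\title[The turnpike from two quadratic forms]
{The turnpike for the detected state\\ from two quadratic forms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short, self-contained proof of the turnpike criterion of Pighin and
Sakamoto. In a finite-dimensional linear quadratic problem with free endpoint,
the control and the detected state have an exponential turnpike at the steady
optimum of the detected subsystem if and only if that subsystem is
stabilizable. The estimate is obtained, for all horizons at once, by
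subtracting two scalar differential inequalities. Neither a Riccati equation
nor the spectrum of the Hamiltonian matrix is used.

The original statement needs two corrections, which are included in the
formulation above. We show by examples that both are necessary, and we
determine exactly when the turnpike property holds as originally defined.
\end{abstract}

\maketitle

\section*{Introduction}

This note gives an elementary proof of the main result of Pighin and Sakamoto
\cite[Proposition 1]{PS}. That result compares the time-evolution problem
\begin{equation*}
\min_u J^T(u)=\frac12\int_0^T\left[\|u(t)\|^2+\|Cx(t)-z\|^2\right]dt,
\qquad \dot x=Ax+Bu,\quad x(0)=x_0,
\end{equation*}
with the minimization of
\begin{equation*}
J_s(u,x)=\frac12\left[\|u\|^2+\|Cx-z\|^2\right]
\end{equation*}
over steady pairs. No detectability is assumed. Let $D$ be the orthogonal
projection that removes the undetectable modes. The result says that the
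optimal control and the detected state $Dx$ are exponentially close to a steady
optimum, away from $t=0$ and $t=T$, exactly when the observable modes can be
stabilized.

With the definitions printed in \cite{PS}, the sufficiency half of this
statement is false, for two independent reasons (subsection
\ref{subsec:examples}). First, the stabilizing feedback must make the control
decay, and not only the output. Second, the steady constraint must be
$D(Ax+Bu)=0$ rather than $Ax+Bu=0$. These corrections give the statement that
the argument of \cite{PS} actually addresses, and it is the one we prove, for
arbitrary $(A,B,C)$. The necessity half also follows as printed.

Let us recall the available proofs. In \cite{PS}, necessity rests on weak
compactness and a quoted stabilization result. Sufficiency is reduced to the
turnpike theorem for stabilizable and detectable systems, which is quoted as
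well. Theorems of the latter kind are classically proved with Riccati equations
\cite{WK,PZ,TZ,TZZ}. The most elementary proof we know is in
\cite[section 2.3]{survey}, for a controllable system with fixed endpoints and
a positive definite state weight. It excludes imaginary eigenvalues of the
Hamiltonian matrix, shows that the stable and unstable subspaces are graphs,
and absorbs the coupling between the two ends for large $T$. The flatness proof
\cite{FLT} uses a similar splitting after a reduction to Smith form. In
\cite{GSS}, the solution operator of the optimality system is first bounded
uniformly in $T$, and exponential weights are then treated as a perturbation.
For necessary conditions and for non-stabilizable systems, see \cite{GL,SY}.

The proof below needs none of these steps. We write down two quadratic forms
$V_+$ and $V_-$ in the deviations of the state and the adjoint state. Both
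decrease strictly along the optimality system, and $V_+-V_-$ is positive
definite. Moreover, $V_+$ is bounded above in terms of the state alone, which
is known at $t=0$. Likewise, $V_-$ is bounded below in terms of the adjoint
state alone, which is known at $t=T$. We integrate $V_+$ forward and $V_-$
backward, and subtract. The forms come from one explicit integral, which also
yields the stabilizing feedback. No theorem of control theory is quoted, not
even pole placement.

The ingredients have a long history. The reduction to the detected state is
taken from \cite{PS}. The monotonicity of the product of state and adjoint
state is classical \cite{Rock}, and it is combined with energy estimates in,
e.g., \cite{PZ,GSS,Yang}. Indefinite quadratic Lyapunov functions are a
standard tool for exponential dichotomies \cite{Coppel,Palmer}. Lemma
\ref{lemma:form} is the known Lyapunov description of detectability (see, e.g.,
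\cite{SW}). We prove it with a backward Gramian, in the manner of
\cite{Kleinman,Komornik}, and the compactness argument of Finsler's lemma
\cite{Finsler}. What we add is the choice of the pair $V_\pm$, which makes the
boundary value problem as easy to estimate as two initial value problems.

The note has two parts:
\begin{itemize}
\item section \ref{sec:free}, on the free endpoint, contains the main result
(Proposition \ref{prop:main}), its relation to the printed statement
(Corollary \ref{cor:printed}) and the proofs;
\item section \ref{sec:fixed}, on the fixed endpoint, recovers
\cite[Proposition 4]{PS} by the same device, under controllability and the
weak Hautus test. The velocity turnpike of \cite{PS} is not considered.
\end{itemize}

\section{Free endpoint problem}\label{sec:free}

\subsection{Statement of the main results}

Let $A,C\in\mathcal{M}_{n\times n}(\R)$, $B\in\mathcal{M}_{n\times m}(\R)$ and
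$x_0,z\in\R^n$. The functional $J^T$ is continuous, coercive and strictly
convex on $L^2(0,T;\R^m)$. We write $u^T$ for its minimizer and $x^T$ for the
associated state.

\begin{definition}
For linear maps $F:X\to X$ and $G:X\to Y$ between Euclidean spaces, set
\begin{equation*}
NO(G,F)\coloneqq\left\{y\in X \ | \ Ge^{tF}y=0\ \text{for all } t\in\R\right\}.
\end{equation*}
The pair $(F,G)$ is \emph{detectable} if $e^{tF}y\to0$ as $t\to+\infty$ for
every $y\in NO(G,F)$.
\end{definition}

Let $\mathscr{L}^{-}(A)$ and $\mathscr{L}^{0+}(A)$ be the spectral subspaces of
$A$ for the eigenvalues with negative and with nonnegative real part. As in
\cite{PS}, the undetectable and detectable spaces are
\begin{equation*}
N\coloneqq NO(C,A)\cap\mathscr{L}^{0+}(A),\qquad W\coloneqq N^\perp,
\end{equation*}
and $D$ is the orthogonal projection onto $W$. Put
\begin{equation*}
A_1\coloneqq DA|_W:W\to W,\qquad B_1\coloneqq DB:\R^m\to W,\qquad
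C_1\coloneqq C|_W.
\end{equation*}
Since $AN\subseteq N\subseteq\ker(C)$, we have $DA=A_1D$ and $C=C_1D$. Hence,
for every control, the detected state $y=Dx$ satisfies
\begin{equation}\label{reduced}
\dot y=A_1y+B_1u,\qquad y(0)=Dx_0,\qquad Cx=C_1y.
\end{equation}
The steady pairs of this subsystem form the space
\begin{equation*}
M_1\coloneqq\left\{(u,y)\in\R^m\times W \ | \ D(Ay+Bu)=0\right\}.
\end{equation*}

\begin{lemma}\label{lemma:steady}
The pair $(A_1,C_1)$ is detectable. The functional $J_s$ has a unique minimizer
$(\overline u,\overline y)$ on $M_1$, and there is $\overline p\in W$ such that
\begin{equation}\label{steadyOS}
\overline u=-B_1^*\overline p,\qquad
0=A_1^*\overline p+C_1^*(C_1\overline y-z).
\end{equation}
\end{lemma}

The few lines of linear algebra needed for this are in the Appendix.

\begin{proposition}\label{prop:main}
For any triplet $(A,B,C)$, the following are equivalent.
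\begin{enumerate}
\item[(a)] There is $\mu>0$ such that, for all $x_0,z\in\R^n$ and some
$K=K(A,B,C,x_0,z)$,
\begin{equation}\label{turnpike}
\|u^T(t)-\overline u\|+\|Dx^T(t)-\overline y\|
\leq K\left[e^{-\mu t}+e^{-\mu(T-t)}\right]
\end{equation}
for all $T>0$ and $t\in[0,T]$.
\item[(b)] The pair $(A_1^*,B_1^*)$ is detectable.
\item[(c)] The pair $(A_1,B_1)$ is stabilizable, i.e. $e^{t(A_1-B_1L_1)}$
decays exponentially for some linear map $L_1:W\to\R^m$.
\item[(d)] For some $L\in\mathcal{M}_{m\times n}(\R)$, both $Ce^{t(A-BL)}$ and
$Le^{t(A-BL)}$ decay exponentially.
\item[(e)] For every $x_0\in\R^n$, some control $u\in L^2(0,+\infty;\R^m)$
gives $Cx\in L^2(0,+\infty;\R^n)$.
\end{enumerate}
When they hold, there are $K_0,\mu>0$, depending only on $(A,B,C)$, such that
\begin{equation}\label{quantitative}
\|u^T(t)-\overline u\|+\|Dx^T(t)-\overline y\|
\leq K_0\left[e^{-\mu t}\|Dx_0-\overline y\|
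+e^{-\mu(T-t)}\|\overline p\|\right].
\end{equation}
\end{proposition}

In particular, if $(A,B)$ is stabilizable, then (d) holds, and so does
\eqref{turnpike}, for every $C$.

Conditions (c) and (e) are the two forms in which $C$-stabilizability enters
the proof in \cite{PS}. The printed definition \cite[Definition 1.2]{PS} is (d)
without the requirement on $Le^{t(A-BL)}$. The printed $C$-turnpike property
\cite[Definition 1.3]{PS} is (a) with $(\overline u,\overline y)$ replaced by
$(u_s,Dx_s)$, where $(u_s,x_s)$ minimizes $J_s$ on
\begin{equation*}
M\coloneqq\left\{(u,x)\in\R^m\times\R^n \ | \ Ax+Bu=0\right\}.
\end{equation*}
That property can be characterized as well.

\begin{corollary}\label{cor:printed}
The $C$-turnpike property of \cite[Definition 1.3]{PS} holds if and only if
condition {\rm(d)} holds and
\begin{equation}\label{lift}
A\overline y+B\overline u\in AN\qquad\text{for every target } z\in\R^n.
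\end{equation}
Condition \eqref{lift} is automatic if $\ker(A)\cap\ker(C)=\{0\}$.
\end{corollary}

Both results are proved in subsection \ref{subsec:proof}.

\subsection{Two counterexamples to the printed statement}
\label{subsec:examples}

In both examples $n=2$, $m=1$, $Bu=(0,u)$ and $Cx=(0,x_2)$.

\begin{example}[Decay of the output is not enough]
Consider
\begin{equation*}
\dot x_1=x_1,\qquad \dot x_2=x_1-x_2+u.
\end{equation*}
The system is observable, so $D=I$ and $M=M_1$. The feedback $u=-x_1$ gives
$x_2(t)=e^{-t}x_2(0)$, so $(A,B)$ is $C$-stabilizable in the printed sense.
However, $x_1(t)=e^tx_1(0)$ for every control. Thus no estimate like
\eqref{turnpike} can hold when $x_1(0)\neq0$.
\end{example}

\begin{example}[The undetected state need not be at rest]
Consider the controllable system
\begin{equation*}
\dot x_1=x_2,\qquad \dot x_2=u,\qquad\text{with } x_0=z=(0,1).
\end{equation*}
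Here $N=\R\times\{0\}$. The zero control has zero cost, so $u^T\equiv0$ and
$Dx^T\equiv(0,1)=\overline y$. On the other hand, $Ax+Bu=0$ forces $x_2=0$.
Hence $Dx_s=0$ and $\|Dx^T(t)-Dx_s\|=1$ for all $t$ and $T$. This contradicts
both Proposition 1 and Corollary 1 of \cite{PS} as printed. The drift of $x_1$
is of the kind studied in \cite[subsection 2.2]{PS} and \cite{Trelat}.
\end{example}

\subsection{Proof of Proposition \ref{prop:main}}\label{subsec:proof}

We need one lemma, which will be applied to the state equation and to the
adjoint equation.

\begin{lemma}\label{lemma:form}
Let $F:X\to X$, $G:X\to Y$ and $E:U\to X$ be linear maps between Euclidean
spaces, with $(F,G)$ detectable. There are a positive definite quadratic form
$P$ on $X$ and $c>0$ such that, for all $y\in X$ and $v\in U$,
\begin{equation}\label{form}
\langle\nabla P(y),Fy+Ev\rangle\leq-c\|y\|^2+\|Gy\|^2+\|v\|^2.
\end{equation}
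\end{lemma}

\begin{proof}[Proof of Lemma \ref{lemma:form}]
Choose $\tau>0$ such that $e^{\tau F}$ has norm less than $1$ on the invariant
subspace $NO(G,F)$. For $k>0$, set
\begin{equation*}
R_k(y)\coloneqq\|e^{-\tau F}y\|^2-\|y\|^2+k\int_0^\tau\|Ge^{-sF}y\|^2ds.
\end{equation*}
Let $y\neq0$. If the integral vanishes, then $y\in NO(G,F)$ by analyticity, and
$R_k(y)>0$ by the choice of $\tau$. Otherwise $R_k(y)>0$ for large $k$. So the
open sets $\{R_k>0\}$, which increase with $k$, cover the unit sphere. By
compactness, we can fix $k$ such that $R_k$ is positive definite.

Consider the positive definite form
\begin{equation*}
P_0(y)\coloneqq\int_0^\tau
\left[\|e^{-sF}y\|^2+k(\tau-s)\|Ge^{-sF}y\|^2\right]ds.
\end{equation*}
The derivative of $y\mapsto e^{-sF}y$ in the direction $Fy$ is
$-\partial_s(e^{-sF}y)$. An integration by parts therefore gives
\begin{equation}\label{identity}
\langle\nabla P_0(y),Fy\rangle=k\tau\|Gy\|^2-R_k(y).
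\end{equation}
By Young's inequality,
$\langle\nabla P_0(y),Ev\rangle\leq\frac12R_k(y)+\kappa\|v\|^2$ for some
$\kappa\geq k\tau$. Then $P\coloneqq P_0/\kappa$ satisfies \eqref{form}.
\end{proof}

Steps 1 and 2 below prove the turnpike estimate, and Step 3 proves the
converse. Step 4 only matches the different formulations of stabilizability.

\begin{proof}[Proof of Proposition \ref{prop:main}]
\textit{Step 1} \ \textbf{The optimality system}\\
Let $y^T=Dx^T$ and define $p^T:[0,T]\to W$ by
\begin{equation*}
-\dot p^T=A_1^*p^T+C_1^*(C_1y^T-z),\qquad p^T(T)=0.
\end{equation*}
By \eqref{reduced} and an integration by parts, the gradient of $J^T$ at $u^T$
is $u^T+B_1^*p^T$. Hence $u^T=-B_1^*p^T$. Set $\xi\coloneqq y^T-\overline y$
and $\eta\coloneqq p^T-\overline p$. By Lemma \ref{lemma:steady}, we have
$u^T-\overline u=-B_1^*\eta$ and
\begin{equation}\label{OS}
\dot\xi=A_1\xi-B_1B_1^*\eta,\qquad -\dot\eta=A_1^*\eta+C_1^*C_1\xi,
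\end{equation}
with $\xi(0)=Dx_0-\overline y$ and $\eta(T)=-\overline p$. In particular,
\begin{equation}\label{pairing}
\frac{d}{dt}\langle\xi,\eta\rangle=-\ell,\qquad\text{where }
\ell\coloneqq\|C_1\xi\|^2+\|B_1^*\eta\|^2.
\end{equation}

\noindent\textit{Step 2} \ \textbf{Sufficiency: (b) implies
\eqref{quantitative}, hence (a)}\\
Apply Lemma \ref{lemma:form} with $(F,G,E)=(A_1,C_1,B_1)$ and with
$(F,G,E)=(A_1^*,B_1^*,C_1^*)$. Call the resulting forms $P$ and $Q$, and let
$c$ be the smaller of the two constants. Taking $v=-B_1^*\eta$ and $v=C_1\xi$
respectively, we get
\begin{equation}\label{PQ}
\frac{d}{dt}P(\xi)\leq\ell-c\|\xi\|^2,\qquad
-\frac{d}{dt}Q(\eta)\leq\ell-c\|\eta\|^2.
\end{equation}
Define
\begin{equation*}
V_+\coloneqq3\langle\xi,\eta\rangle+2P(\xi)-Q(\eta),\qquad
V_-\coloneqq3\langle\xi,\eta\rangle+P(\xi)-2Q(\eta).
\end{equation*}
When we combine \eqref{pairing} and \eqref{PQ}, the terms in $\ell$ cancel:
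\begin{equation*}
\dot V_\pm\leq-c\left(\|\xi\|^2+\|\eta\|^2\right)\leq-2\mu|V_\pm|.
\end{equation*}
The last inequality holds for some $\mu=\mu(A,B,C)>0$ because $V_\pm$ are
quadratic forms. Thus $e^{2\mu t}V_+(t)$ and $e^{-2\mu t}V_-(t)$ are
nonincreasing, and
\begin{equation}\label{subtract}
V_+(t)-V_-(t)\leq e^{-2\mu t}V_+(0)-e^{-2\mu(T-t)}V_-(T).
\end{equation}
The left-hand side equals $P(\xi(t))+Q(\eta(t))$. Since $Q$ and $P$ are
positive definite, Young's inequality gives $V_+\leq K_1\|\xi\|^2$ and
$-V_-\leq K_1\|\eta\|^2$, with $K_1=K_1(A,B,C)$. Therefore
\begin{equation*}
P(\xi(t))+Q(\eta(t))\leq K_1\left[e^{-2\mu t}\|Dx_0-\overline y\|^2
+e^{-2\mu(T-t)}\|\overline p\|^2\right],
\end{equation*}
and \eqref{quantitative} follows by taking square roots.

\smallskip
\noindent\textit{Step 3} \ \textbf{Necessity: (a) implies (b)}\\
Let $q\in NO(B_1^*,A_1^*)$. By variation of constants, every solution of
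\eqref{reduced} satisfies, whatever the control,
\begin{equation}\label{blind}
\langle y(t),q\rangle=\langle Dx_0,e^{tA_1^*}q\rangle.
\end{equation}
Take $z=0$, so that $(\overline u,\overline y)=(0,0)$. For the optimal state
with horizon $T=2t$, estimate \eqref{turnpike} bounds the modulus of the
left-hand side by $2Ke^{-\mu t}\|q\|$. So the right-hand side tends to $0$ for
every $x_0$, which means that $e^{tA_1^*}q\to0$.

\smallskip
\noindent\textit{Step 4} \ \textbf{Equivalence of (b), (c), (d) and (e)}\\
Assume (b). Write $Q(q)=\langle Sq,q\rangle$ with $S=S^*>0$, and set
$L_1\coloneqq B_1^*S^{-1}$. By \eqref{form} with $v=0$,
\begin{equation*}
\langle\nabla Q(q),(A_1-B_1L_1)^*q\rangle
=\langle\nabla Q(q),A_1^*q\rangle-2\|B_1^*q\|^2\leq-c\|q\|^2.
\end{equation*}
So $e^{t(A_1-B_1L_1)^*}$ decays exponentially, and (c) holds.

Assume (c) and set $L\coloneqq L_1D$. Then $De^{t(A-BL)}=e^{t(A_1-B_1L_1)}D$.
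Multiplying on the left by $C_1$ and by $L_1$ gives (d). The feedback $u=-Lx$
shows that (d) implies (e).

Finally, take $x_0$ and $u$ as in (e), and let $y=Dx$. Integrating \eqref{form}
along \eqref{reduced}, we find
\begin{equation*}
c\int_0^{\infty}\|y\|^2dt\leq P(Dx_0)
+\int_0^{\infty}\left[\|Cx\|^2+\|u\|^2\right]dt<+\infty.
\end{equation*}
Here $P$ is the form associated with $(A_1,C_1,B_1)$, which exists without
assuming (b). So $y$ and $\dot y$ are square integrable, and $y(t)\to0$. Since
$x_0$ is arbitrary, \eqref{blind} gives (b).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:printed}]
The map $(u,x)\mapsto(u,Dx)$ preserves $J_s$ and sends $M$ into $M_1$. Since
the minimizer on $M_1$ is unique, $(u_s,Dx_s)=(\overline u,\overline y)$ if and
only if $(\overline u,\overline y)$ lies in the image of $M$. This means that
$A(\overline y+r)+B\overline u=0$ for some $r\in N$. So \eqref{lift} says
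exactly that the two reference points agree for every $z$. The ``if'' part now
follows from Proposition \ref{prop:main}.

Conversely, assume the printed $C$-turnpike property. For $z=0$ both reference
points vanish. Step 3 used only this target, so (b) holds, and with it (a) and
(d). For any $z$, the pair $(u^T(T/2),Dx^T(T/2))$ then converges to both
reference points as $T\to+\infty$. Hence they agree.

If $\ker(A)\cap\ker(C)=\{0\}$, then $A$ is injective on $N$. So
$AN=N=\ker(D)$, and this space contains $A\overline y+B\overline u$.
\end{proof}

\section{Fixed endpoint problem}\label{sec:fixed}

We now minimize $J^T$ under the additional constraint $x(T)=x_1$, where
$x_1\in\R^n$ is given. We assume that $(A,B)$ is controllable, i.e.
$NO(B^*,A^*)=\{0\}$. The admissible controls then form a nonempty closed affine
space, and $(u^T,x^T)$ again denotes the unique optimal pair. The \emph{weak
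Hautus test} of \cite{PS} requires that $Cw\neq0$ for every eigenvector
$w\in\mathbb{C}^n$ of $A$ whose eigenvalue lies on the imaginary axis.

\begin{proposition}\label{prop:fixed}
Let $(A,B)$ be controllable and let $(A,C)$ satisfy the weak Hautus test. Then
$J_s$ has a unique minimizer $(u_s,x_s)$ on $M$. There are $K,\mu>0$, depending
only on $(A,B,C)$, such that, for all $T\geq1$ and $t\in[0,T]$,
\begin{equation*}
\|u^T(t)-u_s\|+\|x^T(t)-x_s\|
\leq K\left(\|x_0-x_s\|+\|x_1-x_s\|\right)
\left[e^{-\mu t}+e^{-\mu(T-t)}\right].
\end{equation*}
\end{proposition}

\begin{proof}[Proof of Proposition \ref{prop:fixed}]
Below, $K$ depends only on $(A,B,C)$ and may change from line to line.

\smallskip
\noindent\textit{Step 1} \ \textbf{The optimality system}\\
The test gives $\ker(A)\cap\ker(C)=\{0\}$. So Step 2 of the Appendix applies to
$(A,B,C)$, and provides $(u_s,x_s)$ together with a multiplier $p_s$.

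The gradient of $J^T$ at $u^T$ is orthogonal to the kernel of
$v\mapsto\int_0^Te^{(T-t)A}Bv(t)\,dt$. It therefore equals
$B^*e^{(T-t)A^*}\nu$ for some $\nu\in\R^n$. Hence $u^T=-B^*p^T$, where
$-\dot p^T=A^*p^T+C^*(Cx^T-z)$ and $p^T(T)=-\nu$. The pair
$w=(\xi,\eta)\coloneqq(x^T-x_s,p^T-p_s)$ satisfies \eqref{OS} and
\eqref{pairing}, with $(A,B,C)$ in place of $(A_1,B_1,C_1)$.

\smallskip
\noindent\textit{Step 2} \ \textbf{The two forms}\\
Lemma \ref{lemma:form} for $(A^*,B^*,C^*)$ gives a form $Q$. To construct $P$,
note that the restriction of $A$ to $NO(C,A)$ has no imaginary eigenvalue. Let
$\Pi_-$ and $\Pi_+$ be its stable and unstable spectral projections. For
$y\in NO(C,A)$,
\begin{equation*}
y=\left(e^{\tau A}\Pi_-\right)e^{-\tau A}y
+\left(e^{-\tau A}\Pi_+\right)e^{\tau A}y.
\end{equation*}
For large $\tau$, both operators in parentheses have norm less than $1/2$. Then
$\|e^{-\tau A}y\|^2+\|e^{\tau A}y\|^2>2\|y\|^2$ on $NO(C,A)\setminus\{0\}$.

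Repeat the proof of Lemma \ref{lemma:form} for $(A,C,B)$ with this $\tau$,
adding $\|e^{\tau A}y\|^2-\|y\|^2$ to $R_k(y)$ and subtracting
$\int_0^\tau\|e^{sA}y\|^2ds$ from $P_0(y)$. Identity \eqref{identity} is
preserved, and we obtain \eqref{form} for a possibly indefinite form $P$. So
\eqref{PQ} holds. For small $\delta>0$, the forms
\begin{equation*}
V_\pm\coloneqq2\langle\xi,\eta\rangle+P(\xi)-Q(\eta)\pm\delta\|w\|^2
\end{equation*}
satisfy $\dot V_\pm\leq-\frac c2\|w\|^2\leq-2\mu|V_\pm|$ for some $\mu>0$.
Thus \eqref{subtract} holds again, and it gives
\begin{equation}\label{dichotomy}
\|w(t)\|\leq K\left[e^{-\mu t}\|w(0)\|+e^{-\mu(T-t)}\|w(T)\|\right].
\end{equation}

\noindent\textit{Step 3} \ \textbf{The adjoint state at the endpoints}\\
This is the usual observability argument (cf. \cite{PZ,PS}). On $[0,1]$, the
function $\eta(t)$ differs from $e^{-tA^*}\eta(0)$ by at most
$K\|C\xi\|_{L^2(0,1)}$. By controllability, the form
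$q\mapsto\int_0^1\|B^*e^{-tA^*}q\|^2dt$ is positive definite. Hence
$\|\eta(0)\|^2\leq K\int_0^1\ell\,dt$. In the same way,
$\|\eta(T)\|^2\leq K\int_{T-1}^T\ell\,dt$. By \eqref{pairing},
\begin{equation*}
\|\eta(0)\|^2+\|\eta(T)\|^2\leq K\int_0^T\ell\,dt
=K\left[\langle\xi(0),\eta(0)\rangle-\langle\xi(T),\eta(T)\rangle\right].
\end{equation*}
Therefore $\|\eta(0)\|+\|\eta(T)\|\leq K(\|\xi(0)\|+\|\xi(T)\|)$. We conclude
by inserting this in \eqref{dichotomy} and using $u^T-u_s=-B^*\eta$.
\end{proof}

\appendix

\section{Proof of Lemma \ref{lemma:steady}}

\begin{proof}[Proof of Lemma \ref{lemma:steady}]
\textit{Step 1} \ \textbf{Detectability}\\
For $y\in W$ we have $e^{tA_1}y=De^{tA}y$ and $C_1e^{tA_1}y=Ce^{tA}y$. So any
$y\in NO(C_1,A_1)$ belongs to $NO(C,A)$. This space is $A$-invariant, hence
$y=y_-+r$ with $y_-\in\mathscr{L}^-(A)$ and $r\in N$. Then
$e^{tA_1}y=De^{tA}y_-\to0$. In particular, $\ker(A_1)\cap\ker(C_1)=\{0\}$.

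\smallskip
\noindent\textit{Step 2} \ \textbf{Minimizer and multiplier}\\
Since $\ker(A_1)\cap\ker(C_1)=\{0\}$, the map $(u,y)\mapsto(u,C_1y)$ is
injective on $M_1$. Minimizing $J_s$ amounts to projecting $(0,z)$ orthogonally
onto its image, so there is exactly one minimizer. At that point, the gradient
$(\overline u,C_1^*(C_1\overline y-z))$ is orthogonal to $M_1$, which is the
kernel of $(u,y)\mapsto B_1u+A_1y$. The gradient thus lies in the range of the
adjoint map, and equals $-(B_1^*\overline p,A_1^*\overline p)$ for some
$\overline p\in W$. This is \eqref{steadyOS}.
\end{proof}

\end{document}
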